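# The S-Stress in the True Dimension: A Sharp Criterion for Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The s-stress is the standard non-convex objective for Euclidean Distance Matrix Completion (EDMC). Existing guarantees on its landscape add dimensions and assume that almost all distances are observed. We study it in the true dimension $r\ge2$, from $O(n\log n)$ random distances, without preconditioning or incoherence projection. The deciding quantity is the ratio $\varrho$ of the two smallest principal variances of the cloud. For sub-Gaussian clouds with $\varrho<2$, every second-order critical point below an explicit constant stress level is the ground truth. The restriction on the level disappears for isotropic clouds when $r\ge24$, and for log-concave clouds when $r$ exceeds an absolute constant. The value $2$ is sharp: Gaussian clouds with $\varrho>2$ have spurious local minima of vanishing stress, even if every distance is known. For the planar standard Gaussian, such minima persist up to at least $17.4$ times the information-theoretic sampling rate.

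## I. Introduction

The EDMC problem asks for $n$ points in $\mathbb R^r$ given some of their pairwise distances. It underlies sensor network localization and molecular conformation [2]. Convex methods solve it from nearly linearly many random distances [4], but they optimize over $n\times n$ matrices. The common alternative is local search on the coordinates. This paper asks when that search can be trapped.

### A. Preliminaries and Motivations

Let $Y\in\mathbb R^{n\times r}$ have rows $y_i$, and let each pair $i<j$ belong to the sample set $\Omega$ independently with probability $p$. The s-stress [3] of a configuration $X\in\mathbb R^{n\times k}$, suitably normalized, is

$$f(X)=\frac1{2n^2p}\sum_{(i,j)\in\Omega}\big(|x_i-x_j|^2-|y_i-y_j|^2\big)^2. \tag{1}$$

Its landscape is *benign* if every second-order critical point is congruent to $Y$. All our results concern $k=r$.

Li and Sun [1] observe that gradient descent on (1) outperforms their provably convergent preconditioned method, yet needs more samples than convex methods. They note that the known incoherence-type condition for a benign landscape cannot hold at $k=r$, and they ask which feature of a point set makes it tractable. We address the landscape form of their question.

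**Q1:** *For which clouds, and from how many distances, is (1) free of spurious local minima in the true dimension?*

### B. Related Work

Whether the complete-graph s-stress is always benign was long open [6]. Counterexamples at $k=r$ were given by Song et al. [7] and by Criscitiello, McRae, Rebjock and Boumal [8]. The latter reflect one point of a specially designed cloud.

Positive results have therefore used $k>r$. They begin with [8], continue with Criscitiello [9], and reach $k=r+1$ in the work of Yan and Zhao [10]. These theorems concern the complete graph; an extension to a few missing edges is described in [9, Sec. 2]. For random samples, [1] and [5] prove convergence from a spectral initialization, but replace the gradient of (1) by a preconditioned direction.

**Table I. Comparison with recent works**

| Work | Guarantee | Dimension | Distances |
|---|---|---|---|
| [8] | benign, Gaussian clouds | $k\gtrsim\kappa(r+\log n)$ | all |
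| [9] | benign, every cloud | $k\ge2r+2$ | all |
| [10] | benign, every cloud | $k\ge r+1$ | all |
| [1] | projected pseudo-gradient converges | $k=r$ | $O(\mu^2r^3\kappa^2n\log n)$ |
| This work | sharp landscape criterion | $k=r$ | $O(n\log n)$, for a fixed law |

Here $\mu$ is the coherence and $\kappa$ the condition number. Gaussian clouds in fixed dimension have $\mu\asymp\log n$.

### C. Major Contributions and Organization

For a covariance matrix $\Sigma$ with eigenvalues $\sigma_1\ge\dots\ge\sigma_r>0$, define

$$\varrho=\sigma_{r-1}/\sigma_r,\qquad f_*=\tfrac23(2-\varrho)\sigma_r^2 .$$

- In every dimension $r\ge2$, the condition $\varrho<2$ excludes spurious second-order critical points of stress at most $f_*$.
- In higher dimensions we exclude them altogether, for isotropic clouds and for log-concave clouds with $\varrho<2$. To our knowledge, these are the first benign-landscape theorems at $k=r$ for large $n$.
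- For Gaussian clouds we prove the converse. Thus $\kappa$ can be arbitrarily large with a benign landscape, while $\kappa=2.01$ can produce spurious minima.

The first-order analysis in Appendix A adapts the regression residual and positive semidefinite stress of [8], [9]. Our test directions are related to the dual probes of [9] and the tangential directions of [13]. The role of the two smallest eigenvalues echoes the trust-region subproblem [12].

*Organization:* Section II states the results and reduces the positive ones to four lemmas. Section III discusses what remains open. The remaining proofs are in the appendices.

*Notation:* $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, with the law of the points fixed.

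## II. Mathematical Setup and Main Result

Let $A$ be the adjacency matrix of $\Omega$, and put $d=np$ and $W=A/d-\mathbf 1\mathbf 1^T/n$. Write

$$\mathbb E_n\phi=\frac1n\sum_i\phi_i,\qquad \mathbb E_\Omega F=\frac1{nd}\sum_{i,j}A_{ij}F_{ij},\qquad \|U\|_n^2=\mathbb E_n|u|^2 .$$

With $x_{ij}=x_i-x_j$ and $e_{ij}=(|x_{ij}|^2-|y_{ij}|^2)/2$, we have $f=\mathbb E_\Omega e^2$ and

$$Df[U]=2\mathbb E_\Omega\, e_{ij}\langle x_{ij},u_{ij}\rangle,\qquad D^2f[U,U]=2\mathbb E_\Omega\big[\langle x_{ij},u_{ij}\rangle^2+e_{ij}|u_{ij}|^2\big]. \tag{2}$$

Call $X$ *$\alpha$-critical* if, for all $U$,

$$|Df[U]|\le\alpha\sqrt{\min(f,1)}\,\|U\|_n,\qquad D^2f[U,U]\ge-\alpha\|U\|_n^2 .$$

Every second-order critical point is $\alpha$-critical. Moving only vertex $i$ along a unit vector $v$ shows that an $\alpha$-critical point satisfies

$$\frac1d\sum_jA_{ij}\big(\langle x_{ij},v\rangle^2+e_{ij}\big)\ge-\frac\alpha4 . \tag{3}$$

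### A. Main Result

**Theorem II.1.** *There is an absolute constant $r_0$ with the following property. Let the $y_i$ be i.i.d. from a centered sub-Gaussian law $\pi$ on $\mathbb R^r$, $r\ge2$, whose covariance $\Sigma\succ0$ has $\varrho<2$. There are $C,\alpha>0$, depending only on $\pi$, such that for $np\ge C\log n$ the following hold w.h.p.*

*(a) Every $\alpha$-critical $X\in\mathbb R^{n\times r}$ with $f(X)\le f_*$ is congruent to $Y$.*

*(b) If $\Sigma$ is a multiple of the identity and $r\ge24$, or if $\pi$ is log-concave and $r\ge r_0$, then every $\alpha$-critical $X\in\mathbb R^{n\times r}$ is congruent to $Y$.*

The log-concave case includes Gaussians and uniform laws on convex bodies. With complete data, two of the conclusions need no randomness.

**Theorem II.2.** *Let $p=1$ and $r\ge2$, and let $Y$ be any cloud with empirical covariance $\Sigma\succ0$. If $\varrho<2$, every second-order critical point with $f\le f_*$ is congruent to $Y$. If $\Sigma$ is a multiple of the identity and $r\ge24$, the landscape is benign.*

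For the converse, let

$$D(\Sigma)=\inf_{\varrho(\Sigma')>2}\mathrm{KL}\big(N(0,\Sigma')\,\|\,N(0,\Sigma)\big),\qquad C_*=\frac1{1-e^{-D(\Sigma)}}\in(1,\infty].$$

**Theorem II.3.** *Let $\pi=N(0,\Sigma)$, $r\ge2$ and $np\ge\log n$. Suppose that $\varrho>2$, or that $np\le C\log n$ for a constant $C<C_*$. Then w.h.p. $f$ has a local minimizer in $\mathbb R^{n\times r}$ with $0<f=O(1/n)$.*

The proof is in Appendix E. Since $C_*=\infty$ at $\varrho=2$, Theorems II.1 and II.3 give an exact criterion.

**Corollary II.4.** *For a Gaussian cloud with $r\ge r_0$, there is a $C$ such that the landscape is benign w.h.p. whenever $np\ge C\log n$ if and only if $\varrho<2$. For every $r\ge2$, the same equivalence holds for benignness below some positive stress level independent of $n$.*

The tolerance $\alpha$ also gives an algorithm, analyzed in Appendix F.

**Corollary II.5.** *In the setting of Theorem II.1, repeatedly take the better of two exact line searches, along the gradient and along a bottom eigenvector of the Hessian. W.h.p., from every start with $f\le f_*$, this reaches $f\le\varsigma\le1/2$ in $n^{O(1)}\log(1/\varsigma)$ steps. A clipped spectral estimator supplies such a start. In case (b), every start with $f\le n$ will do.*

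The positive results rest on four lemmas. The first classifies the critical points of a limiting problem.

Let $(x,y)$ be centered random vectors in $\mathbb R^r$ with finite fourth moments. Primes denote an independent copy, and $\mathbb E'$ integrates over that copy. Put $e=(|x-x'|^2-|y-y'|^2)/2$ and $f=\mathbb Ee^2$. We call $(x,y)$ a *critical pair* if:

- **(P1)** $\mathbb E'[e\,(x-x')]=0$ almost surely;
- **(P2)** $\mathbb E[\langle x-x',u-u'\rangle^2+e|u-u'|^2]\ge0$ for all $u=u(x,y)\in L^4$;
- **(P3)** $\mathbb E'[(x-x')(x-x')^T+eI]\succeq0$ almost surely.

**Lemma II.1.** *Let $(x,y)$ be a critical pair with $r\ge2$ and $\Sigma=\mathbb Eyy^T\succ0$. Then $x=Qy$ for an orthogonal $Q$ in each of these cases:*

1. *$\varrho<2$ and $f\le f_*$;*
2. *$\Sigma$ is a multiple of the identity and $r\ge24$;*
3. *$y$ is log-concave, $\varrho\le2$ and $r\ge r_0$.*

*Proof.* See Appendix A.

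For the other lemmas, rescale so that $\sigma_r=1$. Put

$$\hat y_i=(1,-y_i),\qquad \hat\Sigma=\mathrm{diag}(1,\Sigma)\succeq I,\qquad \hat\Sigma_i=\frac1d\sum_jA_{ij}\hat y_j\hat y_j^T .$$

An instance $(Y,A,d)$ is *$\varepsilon$-regular* if:

- **(R1)** the empirical law of the $y_i$ is within $\varepsilon$ of $\pi$ in Wasserstein-4 distance;
- **(R2)** $\|\hat\Sigma_i-\hat\Sigma\|\le\varepsilon$ for every $i$;
- **(R3)** the matrix with entries $|\hat y_i|W_{ij}|\hat y_j|$ has norm at most $\varepsilon$.

In particular, all degrees are then $(1\pm\varepsilon)d$, and $\|W\|\le\varepsilon$.

**Lemma II.2.** *For each $\varepsilon>0$ there is $C=C(\pi,\varepsilon)$ such that the random instance is $\varepsilon$-regular w.h.p. when $d\ge C\log n$.*

*Proof.* See Appendix B.

**Lemma II.3.** *Let $X^m$ be centered $\varepsilon_m$-critical points of $\varepsilon_m$-regular instances, with $\varepsilon_m\to0$. The empirical laws of $(x_i,y_i)$ have bounded fourth moments. A subsequence converges weakly to a critical pair with $y\sim\pi$ and $f\le\limsup_m f(X^m)$.*

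*Proof.* See Appendix C.

**Lemma II.4.** *If $\varrho<2$, there is $\varepsilon_0>0$ with the following property. On an $\varepsilon_0$-regular instance, every $\varepsilon_0$-critical $X$ with $\|X-Y\|_n\le\varepsilon_0$ is congruent to $Y$.*

*Proof.* See Appendix D.

### B. Proof of Theorems II.1 and II.2

When $p=1$, the centered empirical law of a second-order critical point is a critical pair, by (2) and (3). Theorem II.2 therefore follows from Lemma II.1.

For Theorem II.1, we claim that for some $\varepsilon>0$ the conclusion holds with $\alpha=\varepsilon$ on every $\varepsilon$-regular instance. Otherwise there are centered counterexamples $X^m$ with $\varepsilon_m\to0$. By Lemmas II.3 and II.1, a subsequence converges to a pair with $x=Qy$. Bounded fourth moments give $\mathbb E_n|x-Qy|^2\to0$. After a rotation, Lemma II.4 shows that $X^m$ is congruent to the ground truth for large $m$, a contradiction. Lemma II.2 now supplies $C$. ∎

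**Remark II.1.** Let $r=2$ and $\varrho<2$. Multiplying the two variances by $4/(2+\varrho)$ and $2\varrho/(2+\varrho)$ makes their ratio $2$. Computing the divergence gives

$$C_*\ge\frac{2+\varrho}{(\sqrt2-\sqrt\varrho)^2}.$$

For the standard Gaussian used in the experiments of [1], this is $9+6\sqrt2>17.4$. By contrast, the distances determine the cloud once $np\ge(1+\varepsilon)\log n$ [11].

### C. Why the Threshold Is Two

Hold all points at their true positions except one, whose true position is $y$. If its neighbors have mean zero and covariance $\Sigma$, placing it at $x$ costs

$$\phi(x)=a^2+(x-y)^T\Sigma(x-y),\qquad a=\tfrac12(|x|^2-|y|^2). \tag{4}$$

The gradient is $2ax+2\Sigma(x-y)$ and the Hessian is $2(xx^T+aI+\Sigma)$. Let $v$ be a unit eigenvector for $\sigma_r$, and set

$$y^\circ=(\rho+2\sigma_r/\rho)\,v,\qquad x^\circ=-\rho v .$$

At $(x^\circ,y^\circ)$ the gradient vanishes and $a=-2\sigma_r-2\sigma_r^2/\rho^2$. Half the Hessian has eigenvalues $\rho^2+a+\sigma_r$ and $\sigma_k+a$ for $k<r$. These are all positive for large $\rho$ exactly when $\sigma_{r-1}>2\sigma_r$. So a point on the wrong side of a sufficiently flat cloud is trapped. The positive results show that no collective failure occurs earlier.

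## III. Conclusion and Discussion

For Gaussian clouds, the ratio $\sigma_{r-1}/\sigma_r$ decides whether the unrelaxed s-stress has spurious minima of low stress. In high dimension it decides whether there are any at all. Two questions remain.

- For $r=2,3$ we do not exclude spurious minima above $f_*$, a level comparable to the cost of deleting the thinnest coordinate. We have not computed $r_0$, and do not expect $24$ to be optimal.
- The constant $C$ comes from compactness, and we do not bound its dependence on $\pi$. Theorem II.3 shows that it is at least $C_*$ for Gaussians. Is $C_*$ the exact threshold for low-stress minima?

## Appendix A. Proof of Lemma II.1

In this appendix subscripts denote coordinates, and $\lesssim$ hides absolute constants.

### A. First-Order Identities

Let $S=\mathbb Exx^T$ have eigenvalues $s_1\ge\dots\ge s_r$. Put $c=-\mathbb E'e$ and $\bar c=\mathbb Ec$. Expanding the squares gives

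$$|y|^2-|x|^2=2c-\bar c,\qquad e=\bar c-c-c'+\langle y,y'\rangle-\langle x,x'\rangle, \tag{5}$$

and hence

$$f=2\,\mathrm{Var}\,c+\bar c^{\,2}+\mathbb E\big(\langle x,x'\rangle-\langle y,y'\rangle\big)^2. \tag{6}$$

If $f=0$, the inner products agree almost surely. Multiplying by $y'$ and integrating gives $\Sigma y=(\mathbb Eyx^T)x$. This linear relation is invertible and preserves inner products, so it is orthogonal. From now on we assume $f>0$ and seek a contradiction.

Apply (P3) to a unit vector orthogonal to $x$ in the span of two bottom eigenvectors of $S$. This gives

$$c\le s_{r-1}\quad\text{almost surely}. \tag{7}$$

Define the symmetric form

$$\mathcal B(\phi,\psi)=-\tfrac12\mathbb E[e(\phi-\phi')(\psi-\psi')]=\mathbb E[c\phi\psi]+\mathbb E[e\phi\psi'],$$

and write $\mathcal B(\phi)=\mathcal B(\phi,\phi)$. By (P1), it vanishes if either argument lies in $\mathcal V=\mathrm{span}(1,x_1,\dots,x_r)$. Hence $f=\sum_k\mathcal B(y_k)$. Condition (P2) reads

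$$\sum_k\mathcal B(u_k)\le\tfrac12\mathbb E\langle x-x',u-u'\rangle^2. \tag{8}$$

If $Sv=0$ for a unit $v$, then $u=y_kv$ gives $\mathcal B(y_k)\le0$ for every $k$, so $f=0$. Thus $S\succ0$.

Put $\tilde x=S^{-1/2}x$, $w=(1,\tilde x)$ and $L=|w|^2$. The coordinates of $w$ are an orthonormal basis of $\mathcal V$. Apply an orthogonal map to $y$ so that $G=\mathbb E\tilde xy^T$ is symmetric. Define

$$z=y-G\tilde x,\quad \Gamma=G^2,\quad \Theta=\mathbb Ezz^T,\quad K=\mathbb E[c\,\tilde x\tilde x^T],\quad \hat K=\mathbb E[c\,ww^T],$$

and let $t=\mathrm{tr}\,\Theta$ and $\theta=\|\Theta\|$. The coordinates of $z$ are orthogonal to $\mathcal V$.

By (5), condition (P1) becomes

$$(S-cI)\tilde x=Gy-h,\qquad h=\mathbb E[c\tilde x]. \tag{9}$$

Multiplying (9) by $\tilde x^T$ and integrating gives the first identity below. The second follows from the definition of $z$.

$$S=\Gamma+K,\qquad \Sigma=\Gamma+\Theta. \tag{10}$$

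Thus $Gz=(K-cI)\tilde x+h$. Substitute this into $|y|^2-|x|^2=|z|^2+2\tilde x^TGz-\tilde x^TK\tilde x$ and use (5). We obtain the pointwise identity

$$2cL=|z|^2+w^T\hat Kw. \tag{11}$$

If $\hat K$ had least eigenvalue $-\beta<0$, then (11) would give $c\ge-\beta/2$. Since $\mathbb Eww^T=I$, this would force $\hat K\succeq-\beta I/2$, which is impossible. So $\hat K\succeq0$, and (11) and its expectation yield

$$c\ge0,\qquad |z|^2\le2cL,\qquad \mathrm{tr}\,\hat K=\mathbb E[cL]=t. \tag{12}$$

Let $\phi_\perp$ be the component of $\phi$ orthogonal to $\mathcal V$. By (5),

$$\mathcal B(\phi)=\mathbb E[c\phi_\perp^2]+|\mathbb E\phi z|^2. \tag{13}$$

So $\mathcal B$ is positive semidefinite and bounded on $L^2$. Let $\lambda$ be its norm. Then $\theta\le\lambda$, and $f=\mathbb E[c|z|^2]+\|\Theta\|_F^2\le\lambda t$. In particular $t>0$.

By (10), the last term of (6) equals

$$\|S\|_F^2-2\,\mathrm{tr}(S\Gamma)+\|\Sigma\|_F^2=\|K\|_F^2+2\,\mathrm{tr}(\Gamma\Theta)+\|\Theta\|_F^2. \tag{14}$$

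Comparing the two expressions for $f$ gives

$$\mathbb E[c|z|^2]=2\,\mathrm{Var}\,c+\bar c^{\,2}+\|K\|_F^2+2\,\mathrm{tr}(\Gamma\Theta). \tag{15}$$

### B. Case 1

Scale so that $\sigma_r=1$. By (7) and (10), $c\le\varrho+\|K\|$ and $\Gamma\succeq(1-t)I$. Then (15) gives

$$(2-\varrho)t\le2t^2+\|K\|t-\|K\|^2\le\tfrac94t^2 .$$

So $t\ge t_0:=\frac49(2-\varrho)$, where $t_0\le\frac49$. By (6), (10) and (14),

$$f\ge2\,\mathrm{tr}(\Gamma\Theta)+\|\Theta\|_F^2\ge\max(2t-t^2,\,t).$$

The right side increases with $t$. Hence $f\ge\frac{14}9t_0=\frac{56}{81}(2-\varrho)>f_*$, a contradiction.

### C. Second-Order Inequalities

Fix a unit $v\in\mathbb R^r$ and $\zeta\in L^4\cap\mathcal V^\perp$ with $\|\zeta\|_2=1$. Put

$$\nu=\langle v,\tilde x\rangle,\qquad \tau=\nu^2/L,\qquad b=\mathbb E[\tau\zeta^2].$$

We test (8) with $u=\zeta S^{-1/2}(v-\nu\tilde x/L)$. Define $\omega=\zeta\nu w/L$ and $\hat u=\zeta\,(0,v)-\omega$. A direct calculation gives $\langle u,x'-x\rangle=\langle\hat u,w'\rangle$. The right side of (8) is therefore

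$$\mathbb E|\hat u|^2+\mathrm{tr}(P^2),\qquad P=\mathbb E\hat uw^T=-\mathbb E\omega w^T .$$

Here $\mathbb E|\hat u|^2=1-b$ and $\mathbb E|\omega|^2=b$. The component of $\omega$ along $(0,v)$ is $\tau\zeta$, whose inner product with $\zeta$ is $b$. Hence

$$\mathrm{tr}(P^2)\le\|P\|_F^2=b-\mathbb E|\omega_\perp|^2\le b-b^2 .$$

For the left side, note that $\langle S^{1/2}v,u\rangle=(1-\tau)\zeta$. Since $\mathcal B$ is positive semidefinite, we may discard the other components of $u$. This gives

$$\mathcal B\big((1-\tau)\zeta\big)\le(v^TSv)(1-b^2). \tag{16}$$

*First consequence.* Take unit $\zeta_j\in L^4\cap\mathcal V^\perp$ with $\mathcal B(\zeta_j)\to\lambda$. Cauchy–Schwarz for the form $\lambda\,\mathbb E[\phi\psi]-\mathcal B(\phi,\psi)$ gives $\mathcal B(\psi,\zeta_j)=\lambda\,\mathbb E[\psi\zeta_j]+o(1)$, uniformly over $\|\psi\|_2\le1$. Hence $\mathcal B(\psi)\ge\lambda(\mathbb E\psi\zeta_j)^2-o(1)$.

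Apply (16) to each vector of an eigenbasis of $S$, and pass to subsequential limits $b_k$ of the corresponding values of $b$. Then $\lambda(1-b_k)^2\le s_k(1-b_k^2)$, so $b_k\ge(\lambda-s_k)/(\lambda+s_k)$. Since $|\tilde x|^2\le L$, we have $\sum_kb_k\le1$. Therefore

$$\sum_k\frac{(\lambda-s_k)_+}{\lambda+s_k}\le1. \tag{17}$$

*Second consequence.* Let $\xi$ be a top unit eigenvector of $\Theta$, and put $m=\xi^TK\xi$ and $s=\xi^TS\xi$. Take $v=\xi$ and $\zeta=\langle\xi,z\rangle/\sqrt\theta$. By (13), the left side of (16) is at least $\theta(1-b)^2$, so $b\ge(\theta-s)/(\theta+s)$. By (12), $\theta b\le\mathbb E[\tau|z|^2]\le2m$. Thus

$$\theta(\theta-s)\le2m(\theta+s). \tag{18}$$

### D. Case 2

Let $\Sigma=I$ and $\gamma=1-\theta\ge0$. By (5), $\mathrm{tr}\,S=r-\bar c\le r$. The function $s\mapsto(\lambda-s)/(\lambda+s)$ is convex and decreasing, so (17) gives $r(\lambda-1)\le\lambda+1$. That is, $\lambda\le1+\frac2{r-1}$.

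Bessel's inequality gives $\mathrm{Var}\,c\ge|h|^2$. Using $\Gamma=I-\Theta$ in (6) and (14), we get

$$\lambda t\ge f\ge\|\hat K\|_F^2+2t-\|\Theta\|_F^2\ge\|\hat K\|_F^2+(1+\gamma)t .$$

The matrix $\hat K$ has size $r+1$, trace $t$, and a diagonal entry $m$ in a suitable basis. With $\beta=\frac2{r-1}-\gamma$, it follows that

$$m^2+(t-m)^2/r\le\beta t .$$

In particular $\beta>0$. Since $\beta(t-m)-(t-m)^2/r\le\beta^2r/4$, we have $m^2-\beta m\le\beta^2r/4$. Thus $m\le\beta(1+\sqrt{r+1})/2$. For $r\ge24$ the coefficient of $\beta$ is at least $3$, so

$$m+3\gamma\le\frac{1+\sqrt{r+1}}{r-1}\le\frac6{23}.$$

Since $s=\gamma+m$, inequality (18) reads $(1-\gamma)(1-2\gamma-m)\le2m(1+m)$. The left side is at least $1-3\gamma-m\ge391/529$. The right side is at most $348/529$, a contradiction.

### E. Case 3

Scale so that $s_{r-1}=1$. Then $0\le c\le1$.

*Step 1: $t$ is bounded.* Keeping two terms of (17) gives $\theta\le\lambda\le3$. Keeping four gives $\lambda\le\frac53s_{r-3}$.

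Let $\gamma_1\ge\dots\ge\gamma_r$ be the eigenvalues of $\Gamma$. The numbers $\sigma_k-\gamma_k$ lie in $[0,\theta]$ and sum to $t$. Von Neumann's trace inequality, applied to the left side of (14), gives

$$\tfrac53s_{r-3}\,t\ge f\ge2\sum_ks_k(\sigma_k-\gamma_k)\ge2s_{r-3}(t-3\theta).$$

Hence $t\le18\theta\le54$.

*Step 2: $z$ has bounded moments.* Work in an eigenbasis of $S$. Define $g_k=(1-c/s_k)\tilde x_k$ for $k<r$, and $g_r=0$. By (9), $g$ is an affine function of $y$. Hence

$$q_1=\bar c+|y|^2-g^TSg,\qquad q_2=|y-Gg|^2$$

are polynomials in $y$ of degree at most two. By (5),

$$q_1=2c+x_r^2+\sum_{k<r}\big(2c-c^2/s_k\big)\tilde x_k^2 .$$

Since $0\le c\le s_k$ for $k<r$,

$$(\tilde x-g)^TS(\tilde x-g)\le q_1\le x_r^2+2cL .$$

So $\mathbb Eq_1\le1+2t$. Since $\Gamma\preceq S$, we also have $|z-(y-Gg)|^2\le q_1$. Therefore $\mathbb Eq_2\lesssim1$ and $|z|^2\le2q_1+2q_2$. Lemma G.2 yields

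$$\big\||z|^2\big\|_4\lesssim1. \tag{19}$$

*Step 3: $t$ is small.* We have $|g|^2\le L$ and $\mathbb E|g|^2\ge r-1-2t$. For large $r$, Lemma G.2 and (12) give

$$\mathbb Ec\le\mathbb P(|g|^2\le r^{1/3})+r^{-1/3}\,\mathbb E[cL]\lesssim r^{-1/3}.$$

By Hölder's inequality and (19), $\chi:=\mathbb E[c|z|^2]\lesssim r^{-1/4}$. Identity (15) gives $m\le\sqrt\chi$ and $\theta\,\xi^T\Gamma\xi\le\chi$, so $\theta s\le\chi+\theta\sqrt\chi$.

If $\theta\le s$, then $\theta^2\le\theta s$. Otherwise (18) gives $\theta^2\le\theta s+4m\theta$. In both cases $\theta^2\le\chi+5\theta\sqrt\chi$. Hence

$$t\le18\theta\lesssim r^{-1/8}. \tag{20}$$

*Step 4: $t$ cannot be small.* Since $\varrho\le2$, we have $1=s_{r-1}\le\sigma_{r-1}+\|K\|\le2\sigma_r+t$. Therefore $2\Gamma\succeq(1-3t)I$. Identity (15) now gives $\mathbb E[c|z|^2]\ge\mathbb Ec^2+(1-3t)t$, that is,

$$\mathbb E[(1-c)|z|^2]+\mathbb Ec^2\le3t^2 .$$

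For $F=\{c>1/2\}$, it follows that $\mathbb E[|z|^2;F^c]\le6t^2$ and $\mathbb P(F)\le12t^2$. By (19),

$$t\le6t^2+\big\||z|^2\big\|_4\,\mathbb P(F)^{3/4}\lesssim t^{3/2}.$$

Since $t>0$, this forces $t\gtrsim1$. That contradicts (20) once $r$ exceeds an absolute constant. ∎

## Appendix B. Proof of Lemma II.2

Let $\psi(y)$ be sub-exponential. For fixed $i$, the variables $A_{ij}\psi(y_j)$, $j\ne i$, are independent, with $k$-th absolute moments at most $p\,k!\,M^k$ for a constant $M$. Bernstein's inequality and a union bound show that w.h.p.

$$\max_i\Big|\frac1d\sum_jA_{ij}\psi(y_j)-\mathbb E\psi\Big|\le\varepsilon'$$

when $d\ge C(M,\varepsilon')\log n$. This gives (R2). Condition (R1) follows from the law of large numbers.

For (R3), choose $R$ with $\mathbb E[|\hat y|^2;|\hat y|>R]\le\varepsilon/8$, and let $H=\{j:|\hat y_j|>R\}$. By the same estimate, w.h.p. $d^{-1}\sum_{j\in H}A_{ij}|\hat y_j|^2\le\varepsilon/4$ for all $i$. For unit $a,b\in\mathbb R^n$, Cauchy–Schwarz then gives

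$$\frac1d\sum_{i,j\in H}A_{ij}\big(|a_i||\hat y_j|\big)\big(|b_j||\hat y_i|\big)\le\frac\varepsilon4 .$$

The same holds with $A_{ij}/d$ replaced by $1/n$. So the $H\times H$ block in (R3) has norm at most $\varepsilon/2$.

The rest has norm at most $2R\,\|W\|\max_j|\hat y_j|$. By Lemma G.1 and sub-Gaussianity, this is $O(R\sqrt{\log n/d})$ w.h.p., which is below $\varepsilon/2$ for large $C$. ∎

## Appendix C. Proof of Lemma II.3

Constants here may depend on $\pi$.

*Moments.* For large $m$, the degree bounds and $\|W\|\le\varepsilon_m$ imply $\mathrm{Var}_n\,g\le\mathbb E_\Omega(g_i-g_j)^2$ for all $g\in\mathbb R^n$. Following [17], let $\phi$ be a coordinate of $X^m$ shifted to have median zero, and take $g=\phi|\phi|$. Then $\mathbb E_ng^2\le2\,\mathrm{Var}_n\,g$ and $|g_i-g_j|\le|\phi_i-\phi_j|(|\phi_i|+|\phi_j|)$. Cauchy–Schwarz gives $\mathbb E_n\phi^4\lesssim\mathbb E_\Omega(\phi_i-\phi_j)^4$. Since $X^m$ is centered,

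$$\mathbb E_n|x|^4\lesssim Z:=\mathbb E_\Omega|x_{ij}|^4 .$$

By (2), $Df[X^m]=Z-\mathbb E_\Omega|x_{ij}|^2|y_{ij}|^2$. Criticality and (R1) give $Z\lesssim Z^{1/2}+Z^{1/4}$, so $Z=O(1)$.

*Limit.* Pass to a subsequence whose empirical laws converge weakly. For bounded $\phi,\psi$,

$$\mathbb E_\Omega\phi_i\psi_j-\mathbb E_n\phi\,\mathbb E_n\psi=O(\|W\|).$$

So the edge measures converge weakly to the product of two copies of the limit law. Their fourth moments are bounded. Hence integrals of continuous functions of at most cubic growth converge, and $f$ is lower semicontinuous.

Take $u_i=u(x_i,y_i)$ in (2), with $u$ bounded and continuous. In the limit we obtain (P1) and (P2), and density extends (P2) to $L^4$. Finally, multiply (3) by a nonnegative bounded continuous function of $(x_i,y_i)$ and average over $i$. Letting $v$ range over a countable dense set gives (P3). ∎

## Appendix D. Proof of Lemma II.4

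Put

$$\Delta_i=x_i-y_i,\qquad a_i=\tfrac12(|x_i|^2-|y_i|^2),\qquad \hat\Delta_i=(a_i,\Delta_i).$$

Treating $a_i$ as a separate coordinate absorbs the large diagonal term that obstructs the analysis of (1) in [1]. Indeed,

$$e_{ij}=\ell_{ij}-\langle\Delta_i,\Delta_j\rangle,\qquad \ell_{ij}=\langle\hat\Delta_i,\hat y_j\rangle+\langle\hat y_i,\hat\Delta_j\rangle,\qquad |\Delta_i|^2=2\langle\hat y_i,\hat\Delta_i\rangle. \tag{21}$$

Call $V\subseteq[n]$ an *$\varepsilon$-core* if (R3) holds for the $V\times V$ block, and $d^{-1}\sum_{j\in V}A_{ij}\hat y_j\hat y_j^T\succeq(1-\varepsilon)I$ for all $i\in V$. Call $X$ *aligned on $V$* if $\sum_{i\in V}\Delta_i=0$ and $\sum_{i\in V}\Delta_iy_i^T$ is symmetric.

**Lemma D.1.** *Let $X$ be aligned on an $\varepsilon$-core $V$, with $\varepsilon<1/2$. Restrict all sums to $V$, keeping their normalizations, and put*

$$\delta^2=\mathbb E_n|\Delta|^2,\quad N=\mathbb E_n|\hat\Delta|^2,\quad T=\mathbb E_\Omega|\Delta_i|^2|\Delta_j|^2,\quad \eta^2=\delta^2+4\varepsilon .$$

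*Then $T\le\eta^2N$ and $\sqrt f\ge(\sqrt{2-4\varepsilon}-\eta)\sqrt N$.*

*Proof.* Write $A/d=\mathbf 1\mathbf 1^T/n+W$. By (21), $|\Delta_i|^2\le2|\hat y_i||\hat\Delta_i|$. So (R3) gives $T\le\delta^4+4\varepsilon N\le\eta^2N$.

Let $P=\mathbb E_n\hat\Delta\hat y^T$. By alignment, $P$ is block triangular with symmetric diagonal blocks, so $\mathrm{tr}(P^2)\ge0$. Applying (R3) to the entries of $\hat\Delta_i\hat y_i^T/|\hat y_i|$ gives

$$\mathbb E_\Omega\langle\hat\Delta_i,\hat y_j\rangle\langle\hat y_i,\hat\Delta_j\rangle\ge\mathrm{tr}(P^2)-\varepsilon N .$$

Also $\mathbb E_\Omega\langle\hat\Delta_i,\hat y_j\rangle^2\ge(1-\varepsilon)N$. Thus $\mathbb E_\Omega\ell^2\ge(2-4\varepsilon)N$, and the triangle inequality in (21) finishes the proof. ∎

To prove Lemma II.4, take $V=[n]$ and $\varepsilon=\varepsilon_0$. Apply the rigid motion that minimizes $\|X-Y\|_n$. Then $X$ is aligned and $\delta\le\varepsilon$.

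Put $c_i=-d^{-1}\sum_jA_{ij}e_{ij}$. Since $2e_{ij}=2\langle x_{ij},\Delta_{ij}\rangle-|\Delta_{ij}|^2$,

$$f=\tfrac12Df[\Delta]+\mathbb E_n\,c|\Delta|^2+\mathbb E_\Omega\,e_{ij}\langle\Delta_i,\Delta_j\rangle. \tag{22}$$

In (3), choose $v\perp x_i$ in the span of two bottom eigenvectors of $\Sigma$. By (R2),

$$c_i\le\frac\varepsilon4+\frac1d\sum_jA_{ij}\langle v,x_j\rangle^2\le\frac\varepsilon4+\bigg(\sqrt{\varrho+\varepsilon}+\Big(\frac1d\sum_jA_{ij}|\Delta_j|^2\Big)^{1/2}\bigg)^2 .$$

Multiply by $|\Delta_i|^2$ and average, using Minkowski's inequality and $T\le\eta^2N$. The last term of (22) is at most $\sqrt{fT}$. Hence

$$f\le\Big(\frac\varepsilon2+\eta\Big)\sqrt{fN}+\Big[\frac\varepsilon4+\big(\sqrt{\varrho+\varepsilon}+\eta\big)^2\Big]N .$$

If $N>0$, this gives $f/N\le\varrho+o(1)$ as $\varepsilon\to0$. Lemma D.1 gives $f/N\ge2-o(1)$. Since $\varrho<2$, a small $\varepsilon_0$ forces $N=0$. ∎

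## Appendix E. Proof of Theorem II.3

Rescale so that $\sigma_r=1$. Choose $\pi'=N(0,\Sigma')$ with $\varrho(\Sigma')>2$, and put $D'=\mathrm{KL}(\pi'\|\pi)$. If $\varrho>2$, take $\Sigma'=\Sigma$. Otherwise choose $\Sigma'$ so that $C(1-e^{-D'})<1$.

Section II-C, applied to $\Sigma'$, gives a point $y^\circ$ for which (4) has a strict local minimizer $x^\circ\ne y^\circ$. Fix a small closed ball $\mathbb B$ about $x^\circ$. By continuity, there are $\varepsilon',\beta>0$ with the following property. If

$$|y_i-y^\circ|\le\varepsilon',\qquad \big\|\hat\Sigma_i-e^{-D'}\mathrm{diag}(1,\Sigma')\big\|\le\varepsilon', \tag{23}$$

then $\phi_i(x_i)=\hat\Delta_i^T\hat\Sigma_i\hat\Delta_i$ satisfies

$$\min_{\mathbb B}\sqrt{\phi_i}\ge\beta,\qquad \min_{\partial\mathbb B}\sqrt{\phi_i}\ge\sqrt{\phi_i(x^\circ)}+\beta. \tag{24}$$

We show that w.h.p. there are a $\frac1{100}$-core $V$ and a vertex $i\notin V$ which satisfies (23) and has all its neighbors in $V$. We then trap that vertex in $\mathbb B$.

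### A. Finding the Vertex

Suppose $\varrho>2$ and $d\ge C_1\log n$, with $C_1$ large. By Lemma II.2, any $i$ with $|y_i-y^\circ|\le\varepsilon'$ will do, with $V=[n]\setminus\{i\}$. Such an $i$ exists w.h.p.

In all remaining cases, $\log n\le d\le C\log n$ for a constant $C$ with $C(1-e^{-D'})<1$. Reserve a set $\mathcal I$ of $\lfloor n/\log^2n\rfloor$ vertices, and reveal the points and edges outside it. For a large constant $R$, let $V_0=\{j\notin\mathcal I:|y_j|\le R\}$.

By Lemma G.1, the revealed block of $W$ has norm $o(1)$ w.h.p. Apply it to the entries of $\hat y_j\hat y_j^T\mathbf 1_{j\in V_0}$. This shows that all but $b=o(n)$ vertices $k\in V_0$ satisfy

$$\frac1d\sum_{j\in V_0}A_{kj}\hat y_j\hat y_j^T\succeq\tfrac{199}{200}I .$$

Delete the exceptions. As in [18], keep deleting any vertex with more than $\vartheta d$ deleted neighbors, where $\vartheta=1/(200(1+R^2))$. If $b\ge1$ further deletions occurred, the $2b$ deleted vertices would span more than $b\vartheta d$ edges. The spectral bound allows only $bd(2b/n+o(1))$. So $o(n)$ vertices are deleted, and the remainder $V$ is a $\frac1{100}$-core.

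Fix $i\in\mathcal I$, and let $\mathbb P$ be the law of its edges to $[n]\setminus\mathcal I$. Let $\mathcal E$ be the event that these edges all end in $V$ and satisfy the matrix condition in (23). Put $g=e^{-D'}d\pi'/d\pi$. Let $\mathbb Q$ join $i$ to each $j\in V$ independently with probability $p\,g(y_j)$, and to no other vertex.

For large $R$, Chebyshev's inequality gives $\mathbb Q(\mathcal E)\to1$. With $g_R=g\mathbf 1_{|y|\le R}$,

$$\frac1d\,\mathrm{KL}(\mathbb Q\|\mathbb P)\to\int(g_R\log g_R-g_R+1)\,d\pi .$$

Since $\int g\log g\,d\pi=0$, the integral tends to $1-e^{-D'}$ as $R\to\infty$. The entropy inequality

$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$$

therefore gives $\mathbb P(\mathcal E)\ge n^{-1+\varepsilon''}$ for some $\varepsilon''>0$, once $R$ is large.

Independently, $|y_i-y^\circ|\le\varepsilon'$ has constant probability. These trials are conditionally independent over $i\in\mathcal I$, so w.h.p. one succeeds. The first successful vertex has a neighbor in $\mathcal I$ with probability at most $p|\mathcal I|=o(1)$.

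### B. Constructing the Minimizer

Minimize $f$ over configurations that are aligned on $V$, satisfy $n^{-1}\sum_{j\in V}|\Delta_j|^2\le\frac1{100}$, and have $x_i\in\mathbb B$. The minimum is attained, because bounded stress bounds all edge lengths and components that miss $V$ can be translated.

Moving only $y_i$ to $x^\circ$ is feasible. So the minimizer satisfies

$$f\le\frac2n\phi_i(x^\circ)=O(1/n).$$

Lemma D.1 then gives $\sum_{j\in V}|\hat\Delta_j|^2=O(1)$. In particular, the quadratic constraint is inactive.

Replacing $y_j$ by $x_j$ changes $e_{ij}$ by $a_j-\langle x_i,\Delta_j\rangle$. Keeping only the edges at $i$, we get

$$\sqrt{\phi_i(x^\circ)}\ge\sqrt{nf/2}\ge\sqrt{\phi_i(x_i)}-O(d^{-1/2}).$$

By (24), $f>0$ and $x_i$ is interior to $\mathbb B$.

It remains to remove the alignment constraint. The cross-covariance of $x$ and $y$ on $V$ is symmetric. It is within $o(1)$ of the covariance of $y$ on $V$, and hence positive definite. By continuity of the polar decomposition, every nearby configuration can be aligned by a rigid motion close to the identity. Rigid motions preserve $f$, so the minimizer is an unconstrained local minimizer. ∎

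## Appendix F. Proof of Corollary II.5

*Descent.* A regular instance has a connected graph. On $\{f\le n\}$, all distances are therefore $n^{O(1)}$. So are the derivatives of $f$ up to order three, within unit distance of that set. By Theorem II.1, no iterate with $f>0$ is $\alpha$-critical. Taylor's formula shows that one of the two line searches lowers $f$ by at least $\min(f,1)/n^{O(1)}$. This gives the step count.

*Initialization.* We clip the one-step MDS estimator used in [1], [5]. Let $D^\Lambda_{ij}=\min(|y_{ij}|^2,\Lambda)$ and $J=I-\mathbf 1\mathbf 1^T/n$. Let $\hat X\hat X^T$ be the best positive semidefinite approximation of rank at most $r$ to $-\frac1{2p}J(A\circ D^\Lambda)J$. Project the rows of $\hat X$ onto the ball of radius $R$ to obtain $X^0$.

Put $\varepsilon_\Lambda^2=\mathbb E(|y-y'|^2-\Lambda)_+^2$. By Lemma G.1 and the law of large numbers, w.h.p.

$$\|\hat X\hat X^T-JYY^TJ\|\le(\varepsilon_\Lambda+o(1))\,n .$$

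After a rotation, Lemma G.3 gives $\mathbb E_n|\hat x-y|^2\lesssim r\varepsilon_\Lambda^2+o(1)$. The projection is nonexpansive, so

$$\mathbb E_n|x^0-y|^4\lesssim R^2r\varepsilon_\Lambda^2+\mathbb E[|y|^4;|y|>R]+o(1).$$

This is arbitrarily small if $R$, and then $\Lambda$, are large constants. Finally, $|e_{ij}|\le|\Delta_{ij}|(|y_{ij}|+|\Delta_{ij}|)$ and all degrees are at most $2d$. Cauchy–Schwarz gives $f(X^0)\le f_*$. ∎

## Appendix G. Supporting Lemmas

**Lemma G.1** (from [15, Cor. 3.12]). *If $d\ge\log n$ and $H$ is a fixed symmetric matrix with entries in $[-1,1]$, then $\|(A-\mathbb EA)\circ H\|=O(\sqrt d)$ w.h.p. In particular, $\|W\|=O(d^{-1/2})$.*

**Lemma G.2** ([14, Thms. 7 and 8]). *There is an absolute constant $C$ such that, for every log-concave $y$, every nonzero polynomial $q$ of degree at most two and every $\varepsilon>0$,*

$$\|q(y)\|_4\le C\|q(y)\|_1,\qquad \mathbb P\big(|q(y)|\le\varepsilon\|q(y)\|_1\big)\le C\sqrt\varepsilon .$$

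**Lemma G.3** ([16, Lemma 6]). *For $X,Y\in\mathbb R^{n\times r}$ with $Y$ of rank $r$,*

$$\min_{Q\in O(r)}\|XQ-Y\|_F^2\le\frac{\|XX^T-YY^T\|_F^2}{2(\sqrt2-1)\,\lambda_{\min}(Y^TY)} .$$
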